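# Shallow Trees Suffice: An Anticipatory Approximation Scheme for Large Online Reservation Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Online anticipatory algorithms decide by sampling the future, and their loss against a clairvoyant is controlled by the global anticipatory gap. Mercier and Van Hentenryck, who introduced this gap, suggested that small scenario trees should give high-quality decisions whenever it is moderate. This paper proves a quantitative form of their suggestion for reservation systems with $T$ stages and $d$ resources, which include multiknapsack allocation and network revenue management. Let $\eta^*$ be the largest expected value of perfect information over all remaining horizons and capacities. For every distribution of i.i.d. requests of bounded size and every $\varepsilon>0$, trees of depth $\tilde O(1/\varepsilon)$ give a policy within $\varepsilon\eta^*+\tilde O(d/\varepsilon)$ of the *optimal online policy*. The running time is quasi-polynomial in both $T$ and $d$, and no density, non-degeneracy or minimum-probability assumption is made. The result extends to time-varying and hidden-Markov demand.

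## 1 Introduction

A reservation system sells $d$ resources of limited capacity to $T$ requests that arrive one at a time. Each request must be rejected, or served in one of several ways, before the next is seen. Examples include assigning groups to hotels [Benoist *et al.*, 2001] and selling itineraries on an airline network. Optimal policies are hard to compute: dynamic programming is exponential in $d$, and sampled scenario trees are exponential in $T$ [Kearns *et al.*, 1999; Shapiro, 2006].

Anticipatory algorithms avoid both costs by optimizing sampled futures separately. [Mercier and Van Hentenryck, 2007] bounded their expected loss against a clairvoyant by the *global anticipatory gap* (GAG) plus a sampling error. One part of this loss, the *expected value of perfect information* (EVPI), is suffered by every policy. The rest is avoidable. Their paper closes with the belief that small trees give high-quality decisions in reasonable time when the GAG is not too large. Their later multistep algorithm converges to optimal decisions as computation grows [Mercier and Van Hentenryck, 2008], which leaves open how much computation is needed.

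Subsequent work determined the growth of the loss, now usually called regret, for particular distributions. It is bounded for finitely many request types of fixed probabilities [Arlotto and Gurvich, 2019; Vera and Banerjee, 2021]. It is polylogarithmic under density assumptions [Bray, 2019; Jiang *et al.*, 2025; Chen and Wang, 2025]. Otherwise it can grow as a power of $T$, even with one resource [Besbes *et al.*, 2022]. That paper also shows that an anticipatory algorithm inherits the guarantees of suitable reference algorithms, and [Zhang, 2026] treats further degenerate families. These results give orders of magnitude, but do not separate the avoidable loss from the unavoidable one.

Direct comparisons with the optimal policy exist for specific demand models [Wang and Wang, 2022]. For general processes, first-order methods on the scenario tree achieve error $\varepsilon T$ at a cost exponential in a power of $1/\varepsilon$ [Cetin *et al.*, 2025; see also Zhang and Jaillet, 2025]. With i.i.d. requests the entire regret is $O(\sqrt T)$, so these bounds reach the scale of the regret only at a cost exponential in a power of $T$.

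This paper shows that the avoidable loss can be made an arbitrarily small fraction of the largest EVPI $\eta^*$, up to an additive term. Suppose that requests are i.i.d., with $q$ options of size at most $M$. Trees of depth
$$\bar K=O(\varepsilon^{-1}\log^4T\,\log^2q)$$
can be processed in time $(dqMT)^{O(\bar K)}$, and they give a policy whose expected reward is at least
$$\text{optimal online value}-\varepsilon\eta^*-O\big(dM\bar K\log(dMT)\big).$$
To our knowledge, this is the first approximation scheme at the scale of the regret that covers every distribution and is exponential in neither $d$ nor $T$. The argument has three steps:

1. the near future reveals little about any stable, symmetric function of the whole future;
2. consequently, a decision rule can be frozen over a long window at a cost of about $\eta^*$;
3. updating prices $L$ times per window divides the total cost by a factor of order $L$.

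Section 2 presents the model and the algorithm. Section 3 proves step 3 in terms of a quantity called the *freezing gap*. Section 4 proves steps 1 and 2 and derives the main result, Theorem 2. Section 5 relates it to the GAG, and Section 6 lists open questions.

## 2 Model and Algorithm

There are $T\ge2$ stages. A request $\xi$ offers a set $X$ of $q\ge2$ options. Option $x$ earns $r(\xi,x)\in[0,1]$ and consumes $a(\xi,x)\in\mathbb R^d_+$. One option, rejection, earns and consumes nothing. Units are chosen so that every nonzero coordinate of $a$ is at least 1, and $M\ge2$ is a bound on $1+\|a\|_1$. The initial capacities are $\bar b\in[0,TM]^d$, since larger capacities never bind. The optimal expected reward of an online policy respecting the capacities is denoted by $Q$.

The set of possible requests is finite, to avoid questions of measurability. Neither its size nor the probabilities of its elements appear in any bound. The algorithm accesses the distribution only by sampling the next request given a history. Running times count such samples and arithmetic operations.

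**Definition 1** *Let $\theta\in(0,1]$. The requests are* $\theta$-regular *in either of the following cases.*

*(a) They are independent, and their laws satisfy $P_s\ge\theta P_t$ for all $s,t$. The case $\theta=1$ is that of i.i.d. requests.*

*(b) They are emitted by a finite homogeneous hidden Markov chain $z_0,z_1,\dots$, each $\xi_t$ being drawn independently from a law determined by $z_t$. The transition matrix satisfies $\theta\nu_0\le P(z,\cdot)\le\nu_0/\theta$ for some distribution $\nu_0$ and all $z$.*

Throughout, the requests are $\theta$-regular and constants in $O(\cdot)$ depend only on $\theta$. In both cases there is a distribution $\nu$ such that
$$\theta\nu\le\mathbb P(\xi_t\in\cdot\mid\xi_{1..t-1})\le\nu/\theta.\tag{1}$$

**Definition 2** *A* subproblem *is given by a history $\xi_{1..t}$, with $0\le t<T$, and capacities $0\le b\le\bar b$. Its EVPI is the expected offline integer optimum for the remaining requests, minus the optimal online value. The supremum of the EVPI over all subproblems is $\eta^*$.*

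Write $H=\ln(T+1)$ and $\mathcal Y=[0,1]^d$. For a price vector $y\in\mathcal Y$, let
$$h(\xi,y)=\max_{x\in X}\ \big(r(\xi,x)-\langle y,a(\xi,x)\rangle\big)\in[0,1],$$
and let $x(\xi,y)$ be a fixed maximizer.

The algorithm has two parameters, a number $\sigma\in(0,1/4]$ and a positive integer $L$. Put $\rho=\sigma/L$ and
$$n_0=T,\qquad w_k=\lfloor\rho n_k\rfloor,\qquad n_{k+1}=n_k-w_k.$$
Let $K$ be the first index with $n_K<1/\rho$. The requests are divided into consecutive *batches* of sizes $w_0,\dots,w_{K-1}$, and the last $n_K$ requests are rejected. For $k<K$ we have $w_k\ge\rho n_k/2$, and also $n_K\ge1$. Hence $K\le\bar K:=2H/\rho$. We assume $K\ge1$, since otherwise $Q<1/\rho$ and the theorems are trivial.

Let $m$ be the smallest power of two that is at least $(dMT)^2$. The algorithm maintains $m$ virtual *copies* of the system, whose capacities $b^1,\dots,b^m$ start at $\bar b$ and may become negative. The final capacities of the first $j$ copies determine a *terminal price* by projected gradient descent:
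$$\psi(\emptyset)=0,\qquad \psi(g^{1..j})=\Pi_{\mathcal Y}\Big(\psi(g^{1..j-1})-\frac{g^j}{TM\sqrt m}\Big),$$
where $\Pi_{\mathcal Y}$ is Euclidean projection. Each copy acts on a forecast of the terminal price that the preceding copies will produce. Arguments below are passed by value.

```
Function Prices(k, history, b[1..j])
  for i = 1..j do
    y[i] ← mean of m independent calls to
           Simulate(k, history, b[1..i-1], y[1..i-1])
  return y[1..j]

Function Simulate(k, history, b[1..j], y[1..j])
  sample batch k given history, and append it to history
  for i = 1..j do
    b[i] ← b[i] − Σ_{ξ in batch k} a(ξ, x(ξ, y[i]))
  if k = K−1 then return ψ(b[1..j])
  return Simulate(k+1, history, b[1..j], Prices(k+1, history, b[1..j]))
```

At the start of real batch $k$, the algorithm calls `Prices` on the real history and $b^{1..m}$, obtaining $y_k^{1..m}$. For each request $\xi_t$ of the batch, copy $i$ proposes $x(\xi_t,y^i_k)$ and subtracts its consumption from $b^i$. One of the $m$ proposals is selected as in Lemma 3. It is executed if it fits, and the request is rejected otherwise. The copies never see the selection.

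A call to `Simulate` makes at most $m^2+1$ calls at the next level, so the total running time is $(dqMT)^{O(\bar K)}$.

Averaging sampled prices goes back to [Talluri and van Ryzin, 1999]. Evaluating gradient iterates on the scenario tree by recursive simulation is the idea of [Cetin *et al.*, 2025; Zhang and Jaillet, 2025]. There the recursion depth is the number of iterations. Here it is the number of batches, which makes polynomially many iterations affordable.

## 3 Analysis of the Algorithm

### 3.1 Local Losses and Sampling Error

The *local loss* of option $x$ at price $y$ is
$$c(\xi,x,y)=h(\xi,y)-r(\xi,x)+\langle y,a(\xi,x)\rangle\in[0,M].$$
It is $2M$-Lipschitz in $y$ for the norm $\|\cdot\|_\infty$. A *fractional decision* is a distribution on $X$, and $r,a,c$ extend linearly to such decisions. The *penalized utility* of decisions $x_t$ with capacities $b\in\mathbb R^d$ is their reward minus their total overflow:
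$$f=\min_{y\in\mathcal Y}\Big[\sum_t r(\xi_t,x_t)+\Big\langle y,b-\sum_ta(\xi_t,x_t)\Big\rangle\Big]
=\min_{y\in\mathcal Y}\Big[\langle y,b\rangle+\sum_th(\xi_t,y)-\sum_tc(\xi_t,x_t,y)\Big].\tag{2}$$

A *rule* $\alpha$ maps requests to fractional decisions. With $\zeta\sim\nu$, define
$$\bar h(y)=\mathbb E\,h(\zeta,y),\qquad R(\alpha,y)=\mathbb E\,c(\zeta,\alpha(\zeta),y).$$
Then $\bar h$ is convex, $R\ge0$, and $R(\alpha,\cdot)-\bar h$ is affine.

**Lemma 1 (Sampling Error)** *Fix a history and a rule $\alpha$. Let $C(y)$ be the sum of $c(\xi_t,\alpha(\xi_t),y)$ over the next $w$ requests, and let $B=M(dH+3/\theta)$. Then*
$$\mathbb E\max_{y\in\mathcal Y}\Big[C(y)-\frac{2w}\theta R(\alpha,y)\Big]\le B,\qquad
\mathbb E\max_{y\in\mathcal Y}\Big[\frac{\theta w}2R(\alpha,y)-C(y)\Big]\le B.$$

**Proof.** Let $Z(y)$ be either bracket. For $z\in[0,1]$ we have $e^z\le1+2z$ and $e^{-z}\le1-z/2$. Conditioning on successive requests and using (1) gives $\mathbb E\,e^{Z(y)/M}\le1$ for each fixed $y$. By Jensen's inequality, the expected maximum over the grid of mesh $1/T$, which has $(T+1)^d$ points, is at most $MdH$. Moving $y$ to the nearest grid point changes each local loss by at most $M/T$, and so changes $Z$ by at most $3M/\theta$. $\square$

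### 3.2 The Freezing Gap

For an offset $o\in\{0,\dots,L-1\}$, group the batches into *windows*. A new window starts at batch 0 and at every batch $k\equiv o\pmod L$. In the rest of this section, $f$ refers to capacities $\bar b$ and the requests of the $K$ batches.

**Definition 3** *A* slow policy *chooses a rule at the start of each window, as a function of the past requests, and applies it throughout the window. Let $Q_o$ be the largest value of $\mathbb E f$ over slow policies with offset $o$. The* freezing gap *is $\Gamma=Q-\min_oQ_o$.*

The next lemma holds however the preceding copies behave. It rests on the fact that forecasts of a terminal price form a martingale, as optimal bid prices do in [Akan and Ata, 2009].

**Lemma 2** *Suppose that $\chi:=24/(\theta^2L)\le1$. Let $v^i$ and $g^i$ be the total reward and final capacities of copy $i$, and let $Y^i=\psi(g^{1..i-1})$. Then*
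$$\mathbb E\big[v^i+\langle Y^i,g^i\rangle\big]\ge Q-\chi\Gamma-\frac1\rho-2KB-\frac6\theta.$$

**Proof.** Write $Y=Y^i$. For $k<K$, let $\mathcal G_k$ be generated by the requests before batch $k$ and the prices computed for batches $0,\dots,k$. Let $\mathcal G_K$ also include the last batch. Define
$$\bar y_k=\mathbb E[Y\mid\mathcal G_k],\qquad\delta_k=\mathbb E\,\bar h(\bar y_{k+1})-\mathbb E\,\bar h(\bar y_k),\qquad S=\sum_{k<K}w_k\delta_k,$$
$$U=\mathbb E\Big[\langle Y,\bar b\rangle+\sum_{k<K}\ \sum_{t\in\text{batch }k}h(\xi_t,\bar y_{k+1})\Big].$$
Since $\bar h$ is convex with values in $[0,1]$, we have $\delta_k\ge0$ and $\sum_k\delta_k\le1$.

Consider any decisions such that those of batch $k$ are $\mathcal G_{k+1}$-measurable. Equation (2) and the tower property give
$$\mathbb Ef\le\mathbb E\Big[\sum_tr(\xi_t,x_t)+\Big\langle Y,\bar b-\sum_ta(\xi_t,x_t)\Big\rangle\Big]=U-\sum_{k<K}\ \sum_{t\in\text{batch }k}\mathbb E\,c(\xi_t,x_t,\bar y_{k+1}).\tag{3}$$
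Moreover, if $\alpha$ is a $\mathcal G_j$-measurable rule and $j\le k$, then
$$\mathbb E\,R(\alpha,\bar y_{k+1})=\delta_j+\dots+\delta_k+\mathbb E\,R(\alpha,\bar y_j),\tag{4}$$
because $R(\alpha,\cdot)-\bar h$ is affine. We apply (3) to three policies.

*The optimal policy.* Its decisions in the $K$ batches are feasible and earn at least $Q-n_K$ in expectation. Since $c\ge0$,
$$U\ge Q-1/\rho.\tag{5}$$

*The slow policies.* Let $s_o(k)$ be the first batch of the window containing $k$. Apply Lemma 1 to batch $k$ conditionally on $\mathcal G_k$, and then use (4). This gives
$$Q-\Gamma\le Q_o\le U-\frac\theta2\sum_{k<K}w_k\big(\delta_{s_o(k)}+\dots+\delta_k\big)+KB.$$
We average over $o$. For $j\le k\le\min(j+L,K)$ we have $n_k\ge(1-\sigma)n_j\ge3n_j/4$. If moreover $k<K$, then $w_k\ge\rho n_k/2\ge w_j/3$, and batches $j$ and $k$ share a window for $L-(k-j)$ offsets. So when $j+L\le K$, the average coefficient of $\delta_j$ in the sum is at least $Lw_j/6$. When $j+L>K$, we have $\rho n_j\le4\rho n_K/3<2$, so $w_j=1$. These indices contribute at most 1 to $S$. Therefore
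$$Q-\Gamma\le U-\frac{\theta L}{12}(S-1)+KB.\tag{6}$$

*Copy $i$.* Copies $1,\dots,i-1$ evolve without reference to later copies, and each call uses fresh randomness. Hence the law of $Y$ given $\mathcal G_k$ is exactly the law of the output of `Simulate` on the current history, $b^{1..i-1}$ and $y_k^{1..i-1}$. Given these arguments, $y_k^i$ is the mean of $m$ independent draws from that law. Thus
$$\mathbb E\|y^i_k-\bar y_k\|_\infty\le\sqrt{d/m}\le1/(MT).$$
The rule $\beta_k=x(\cdot,y_k^i)$ has $R(\beta_k,y^i_k)=0$, so $\mathbb E\,R(\beta_k,\bar y_k)\le2/T$. The equality in (3), Lemma 1 and (4) now give
$$\mathbb E\big[v^i+\langle Y,g^i\rangle\big]\ge U-\frac2\theta S-KB-\frac4\theta.$$
Eliminating $S$ with (6) bounds the right-hand side below by
$$(1-\chi)U+\chi(Q-\Gamma)-2KB-6/\theta.$$
Inequality (5) concludes the proof. $\square$

In words, any movement of the prices that hurts a copy hurts a slow policy about $L$ times as much.

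### 3.3 Selecting Integer Decisions

Let $\bar x_t$ be the uniform distribution on the $m$ proposals for request $t$. Sampling independently from $\bar x_t$ could cost order $\sqrt T$, which is too much. We use instead the following theorem of [Alweiss *et al.*, 2021].

> For vectors $u_1,\dots,u_N\in\mathbb R^n$ of Euclidean norm at most 1, fixed in advance and revealed one at a time, a polynomial-time randomized algorithm chooses signs online so that, with probability at least $1-\delta$, all signed prefix sums have $\ell_\infty$-norm $O(\log(nN/\delta))$.

We combine it with repeated halving, as in [Lovász *et al.*, 1986].

**Lemma 3** *Proposals can be selected online so that the expected executed reward is at least $\mathbb Ef(\bar x)-O(dM\log(dMT))$.*

**Proof.** Represent a proposal by its vector $(r,a)\in\mathbb R^{d+1}$. For each request, run a knockout tournament with $\log_2m$ rounds. Round $l$ has its own signing algorithm, shared by all requests. That algorithm receives $(u-u')/(2M)$ for each pair $u,u'$, and the sign determines the survivor. Its inputs are independent of its own randomness, so the theorem applies. Take $\delta=1/(T\log_2m)$.

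Round $l$ changes the sum over requests of the mean surviving vector by $(2^{l-1}/m)\sum\pm(u-u')$. These weights sum to less than 1. With probability at least $1-1/T$, the totals of the winners $\hat x$ therefore differ from those of $\bar x$ by $O(M\log(dMT))$ in every coordinate. In that event, $f(\hat x)\ge f(\bar x)-O(dM\log(dMT))$. The failure event costs at most 1 in expectation, since $f(\bar x)\le T$ and executed rewards are nonnegative.

Finally, charge each winner that does not fit to a resource $j$ that blocks it. Its reward is at most its demand for $j$. If any winner is charged to $j$, the executed consumption of $j$ exceeds $\bar b_j-M$. The reward charged to $j$ is thus at most $M$ plus the overflow of $\hat x$ on $j$. So the executed reward is at least $f(\hat x)-dM$. $\square$

### 3.4 Performance of the Algorithm

**Theorem 1** *If $L\ge24/\theta^2$, the expected reward of the algorithm is at least*
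$$Q-\frac{24\,\Gamma}{\theta^2L}-O\big(dM\bar K\log(dMT)\big).$$

**Proof.** We have $\|g^i\|_2^2\le d(TM)^2$. The regret bound for projected gradient descent with step $s=1/(TM\sqrt m)$ [Zinkevich, 2003] states that, for all $y\in\mathcal Y$,
$$\sum_{i=1}^m\langle Y^i-y,g^i\rangle\le\frac{\|y\|_2^2}{2s}+\frac s2\sum_{i=1}^m\|g^i\|_2^2\le dTM\sqrt m\le m.$$
Hence, on every run,
$$f(\bar x)=\min_{y\in\mathcal Y}\frac1m\sum_i\big(v^i+\langle y,g^i\rangle\big)\ge\frac1m\sum_i\big(v^i+\langle Y^i,g^i\rangle\big)-1.$$
Take expectations and apply Lemmas 2 and 3, noting that $K$ and $1/\rho$ are at most $\bar K$. $\square$

## 4 Bounding the Freezing Gap

This section bounds $\Gamma$ in terms of $\eta^*$. A small EVPI guarantees that a good policy exists, but that policy may react to every request. We must show that such quick reactions are unnecessary.

Set $\lambda=\lceil\ln4q\rceil\ge3$ and $\kappa=\theta^6/11$. In case (a) of Definition 1, let $\gamma=\theta/(32\lambda H)$. In case (b), let $\gamma=1/J$, where
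$$J=\big\lceil32q\,\theta^{-3}\ln\big(2(T+1)/\theta^3\big)\big\rceil.$$
In Sections 4.1 and 4.2 we condition on a history and renumber the remaining requests $\xi_1,\dots,\xi_n$.

### 4.1 The Near Future Reveals Little

**Lemma 4** *Let $F$ be a symmetric function of $\xi_{1..n}$ with $1\le F\le T+1$. Suppose that changing one argument changes $\ln F$ by at most $1/\lambda$. Let $F_i=\mathbb E[F\mid\xi_{1..i}]$, and let $\underline F_i$ be the minimum of $F_i$ over the possible values of $\xi_i$. For $1\le i\le\gamma n$,*
$$\mathbb P(\underline F_i<\kappa F_0)\le\frac1{4q}.$$

**Proof.** *Case (a).* Fix $j\le i$, condition on $\xi_{1..j-1}$, and put $u=F_j/F_{j-1}$. Then $\mathbb Eu=1$ and, by independence, $u\ge e^{-1/\lambda}$ for every value of $\xi_j$. We first show that
$$\mathbb E[u\ln u]\le\frac{5H}{\theta n}.\tag{7}$$

Generate each later request by tossing a coin: with probability $\theta$ draw it from the law of $\xi_j$, and otherwise from the residual law. Given the coins, the requests are independent. Let $N$ count $\xi_j$ and the requests with successful coins. These $N$ requests are identically distributed.

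Write $\operatorname{Ent}(G)=\mathbb E[G\ln(G/\mathbb EG)]$. Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. So, given the coins,
$$\sum_{t\ge j}\operatorname{Ent}\big(\mathbb E[F\mid\xi_t]\big)\le\operatorname{Ent}(F)\le H\,\mathbb EF.$$
By symmetry, $N$ of the terms on the left equal the term for $t=j$. Since $\operatorname{Ent}$ is convex, averaging over the coins gives $\operatorname{Ent}(F_j)\le H\,\mathbb E[F/N]$.

The variable $N-1$ is binomial with mean at least $\theta n/2$, and $\gamma n\ge1$ implies $\theta n\ge32H$. The Chernoff bound gives $\mathbb P(N<\theta n/4)\le e^{-\theta n/16}\le(T+1)^{-2}$. Hence
$$\mathbb E[F/N]\le\frac{4F_{j-1}}{\theta n}+\frac1{T+1}\le\frac{5F_{j-1}}{\theta n},$$
which proves (7).

For $u\ge e^{-1/\lambda}$ we have
$$u^{-\lambda}-1+\lambda(u-1)\le6\lambda^2(u\ln u-u+1).$$
Indeed, both sides vanish at $u=1$ together with their first derivatives, and the second derivatives are ordered because $\lambda(\lambda+1)u^{-\lambda-1}\le6\lambda^2$. Thus $\mathbb Eu^{-\lambda}\le1+30\lambda^2H/(\theta n)$. Applying this successively for $j<i$ gives $\mathbb E(F_{i-1}/F_0)^{-\lambda}\le e^\lambda$. By Markov's inequality, $F_{i-1}\ge e^{-2}F_0$ except with probability $e^{-\lambda}\le1/(4q)$. Outside that event, $\underline F_i\ge e^{-7/3}F_0\ge\kappa F_0$.

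*Case (b).* Let $\mathbb P^l$ be the law of $l$ requests whose first hidden state has law $\nu_0$. After any history, the law of the next $l$ requests lies between $\theta\mathbb P^l$ and $\mathbb P^l/\theta$. Let $\bar F$ be the mean of $F$ under $\mathbb P^n$, so that $\bar F\ge\theta F_0$.

For a list $s$ of $i-1$ requests, let $G(s)=\mathbb EF(s,\xi')$ with $\xi'\sim\mathbb P^{n-i+1}$. For any value $\zeta$ of $\xi_i$, and $\xi''\sim\mathbb P^{n-i}$,
$$F_i(s,\zeta)\ge\theta\,\mathbb EF(s,\zeta,\xi'')\ge\theta^2e^{-1/\lambda}G(s).$$
Hence $\underline F_i\ge\kappa F_0$ outside the set $\mathcal E=\{s:G(s)<\theta^3\bar F/4\}$. It suffices to show that $p=\mathbb P^{i-1}(\mathcal E)$ is at most $\theta/(4q)$. For $i=1$ the set is empty. Let $i\ge2$ and suppose that $p>\theta/(4q)$.

Work under $\mathbb P^n$. Cut the first $Ji$ positions into $J$ segments, each a block of $i-1$ requests followed by a separator. We split the chain as in [Nummelin, 1978]. At the first position of each block and at each separator, toss an independent coin of probability $\theta$. On success, draw the hidden state from $\nu_0$, and otherwise from the residual kernel. At position 1, both outcomes use $\nu_0$.

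Call a block *fresh* if both coins of its segment succeed. Given the coins, fresh blocks have law $\mathbb P^{i-1}$ and are independent of each other and of all other requests. The number $N$ of fresh blocks in $\mathcal E$ is therefore binomial with parameters $J$ and $\theta^2p$. Let $A$ be the event that the first block is fresh. Given the hidden path, the first coin succeeds with probability $\theta$ and the second with probability at least $\theta^2$. So $\mathbb E[F\mathbf 1_A]\ge\theta^3\bar F$.

Exchanging fresh blocks leaves $F$ unchanged. Together with the Chernoff bound and the choice of $J$, this gives
$$\mathbb E\big[F\mathbf 1_A\mathbf 1_{\mathcal E}(\xi_{1..i-1})\big]\ge\mathbb E\big[F\mathbf 1_AN/J\big]\ge\frac{\theta^2p}2\Big(\theta^3\bar F-(T+1)e^{-\theta^2pJ/8}\Big)\ge\frac{\theta^5p\bar F}4.$$
But the left-hand side equals $\theta^2\,\mathbb E[G\mathbf 1_{\mathcal E}]$, which is less than $\theta^5p\bar F/4$. This is a contradiction. $\square$

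### 4.2 Freezing One Window

For $b\in[-TM,TM]^d$ with $b\le\bar b$, define
$$D(y)=\langle y,b\rangle+\sum_{t=1}^nh(\xi_t,y),\qquad\phi_n(b)=\mathbb E\min_{y\in\mathcal Y}D(y).$$
The dependence of $\phi$ on the history is left implicit.

We first relate $\phi$ to the EVPI. If $b\ge0$, then $\min_{\mathcal Y}D$ is the value of the linear relaxation of the offline problem. This follows from linear programming duality, since lowering a price that exceeds 1 to 1 leaves $h$ unchanged. A basic optimal solution splits at most $d$ requests, so the relaxation exceeds the integer optimum by at most $d$.

For general $b$, write $b=b^+-b^-$. Setting $y_j=1$ wherever $b_j<0$ shows that $\phi_n(b)\le\phi_n(b^+)-\|b^-\|_1$. Let $x^\circ$ be a deterministic optimal online policy for capacities $b^+$. Its penalized utility with capacities $b$ is its reward minus $\|b^-\|_1$. Hence
$$\mathbb Ef(x^\circ)\ge\phi_n(b)-\eta^*-d.\tag{8}$$

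**Lemma 5** *Let $1\le w\le\theta^2\kappa\gamma n/4$. There is a rule $\alpha$ such that*
$$\mathbb E\Big[\sum_{t\le w}r(\xi_t,\alpha(\xi_t))+\phi_{n-w}\Big(b-\sum_{t\le w}a(\xi_t,\alpha(\xi_t))\Big)\Big]\ge\phi_n(b)-\eta^*-B',$$
*where $B'=B+d+M+3+2\lambda d\ln(dMT)$.*

**Proof.** Put $\tau=2\lambda$ and $D_\alpha(y)=D(y)-(2w/\theta)R(\alpha,y)$. The set of rules is compact and convex. Choose $\alpha$ to maximize the expectation of
$$\Phi(\alpha)=-\tau\ln\int_{\mathcal Y}e^{-D_\alpha(y)/\tau}\,dy.$$
Given $\xi_{1..n}$, draw a price $Y$ with density proportional to $e^{-D_\alpha/\tau}$. This is the exponential mechanism of [McSherry and Talwar, 2007]. The density is symmetric in the requests. Changing one request changes $D_\alpha$ by at most 1, and so changes the log-density by at most $2/\tau=1/\lambda$.

The derivative of $\mathbb E\Phi$ at $\alpha$ toward another rule $\beta$ is $(2w/\theta)\,\mathbb E[R(\alpha,Y)-R(\beta,Y)]$, and it is nonpositive. Therefore
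$$\Delta:=\mathbb E\,R(\alpha,Y)=\sum_\zeta\nu(\zeta)\min_{x\in X}\mathbb E\,c(\zeta,x,Y).\tag{9}$$

We claim that $x^\circ$ suffers a comparable local loss at each early stage. For each fixed request $\zeta$ and option $x$, Lemma 4 applies to
$$F^{\zeta,x}=1+\frac TM\,\mathbb E\big[c(\zeta,x,Y)\mid\xi_{1..n}\big].$$
Let $i\le\gamma n$. For each $\zeta$, with probability at least $3/4$, the inequality $\underline F_i^{\zeta,x}\ge\kappa F_0^{\zeta,x}$ holds for all $x$ simultaneously. The decision $x_i^\circ$ is a function of $\xi_{1..i}$, whereas $\underline F_i^{\zeta,x}$ is a function of $\xi_{1..i-1}$. Using (1) and then (9),
$$1+\frac TM\,\mathbb E\,c(\xi_i,x_i^\circ,Y)\ \ge\ \mathbb E\min_x\underline F_i^{\xi_i,x}\ \ge\ \theta\sum_\zeta\nu(\zeta)\,\mathbb E\min_x\underline F_i^{\zeta,x}\ \ge\ \frac{3\theta\kappa}4\cdot\frac TM\,\Delta.$$
Sum over the first $\lceil8w/(3\theta^2\kappa)\rceil$ stages. Their number is at most $4w/(\theta^2\kappa)\le\gamma n$. The other local losses are nonnegative, so
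$$\sum_{i=1}^n\mathbb E\,c(\xi_i,x_i^\circ,Y)\ge\frac{2w}\theta\Delta-M.$$
Taking $y=Y$ in (2) gives
$$\mathbb Ef(x^\circ)\le\mathbb ED_\alpha(Y)+M.\tag{10}$$

Next, $\Phi(\alpha)-\mathbb E[D_\alpha(Y)\mid\xi_{1..n}]$ is $\tau$ times the relative entropy of the conditional law of $Y$ with respect to the uniform law. It is therefore nonnegative. The function $D_\alpha$ is $3dMT$-Lipschitz for $\|\cdot\|_\infty$. Restricting the integral to a cube of side $1/(dMT)$ containing a minimizer yields
$$\mathbb E[D_\alpha(Y)\mid\xi_{1..n}]\le\Phi(\alpha)\le\min_{\mathcal Y}D_\alpha+3+\tau d\ln(dMT).\tag{11}$$

Finally, the left-hand side in the statement equals
$$\mathbb E\min_{y\in\mathcal Y}\Big[D(y)-\sum_{t\le w}c(\xi_t,\alpha(\xi_t),y)\Big].$$
By Lemma 1 this is at least $\mathbb E\min_{\mathcal Y}D_\alpha-B$. Combining (11), (10) and (8) proves the lemma. $\square$

### 4.3 The Approximation Scheme

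**Theorem 2** *Let the requests be $\theta$-regular and let $\varepsilon\in(0,1]$. Run the algorithm with $\sigma=\theta^2\kappa\gamma/4$ and $L=\lceil72H/(\theta^2\sigma\varepsilon)\rceil$. It always respects the capacities, runs in time $(dqMT)^{O(\bar K)}$, and has expected reward at least*
$$Q-\varepsilon\eta^*-O\big(dM\bar K\log(dMT)\big).$$
*Here $\bar K=O(\varepsilon^{-1}\log^4T\log^2q)$ for independent requests, and $\bar K=O(\varepsilon^{-1}q^2\log^4T)$ for hidden-Markov requests.*

**Proof.** Fix an offset. The number of windows is at most $K/L+2\le W$, where $W=3H/\sigma$. A window that starts with $n$ requests remaining has length at most $L\rho n=\sigma n$.

Consider the slow policy that uses, in each window, the rule of Lemma 5 for the current history and capacities. Its capacities stay in $[-TM,TM]^d$ and below $\bar b$. Summing Lemma 5 over the windows shows that the expectation of its reward plus $\phi_{n_K}$ of its final capacities is at least $\phi_T(\bar b)-W(\eta^*+B')$. We have $\phi_T(\bar b)\ge Q$ and $\phi_{n_K}(b)\le\min_{y\in\mathcal Y}\langle y,b\rangle+n_K$. Since the offset was arbitrary,
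$$\Gamma\le W(\eta^*+B')+1/\rho.$$

The choice of $L$ gives $24/(\theta^2L)\le\varepsilon/W\le1$. Theorem 1 now yields the bound, because $B'+1/\rho=O(dM\bar K\log(dMT))$. Finally, $\bar K=2HL/\sigma=O(H^2/(\gamma^2\varepsilon))$, which is the stated value in each case. $\square$

## 5 Consequences for the *GAG* and the *EVPI*

The expected global loss (EGL) of a policy is the expected value of the clairvoyant minus the expected reward of the policy. Every online policy has $EGL\ge EVPI$. Theorem 2 gives
$$EGL\le EVPI+\varepsilon\eta^*+O\big(dM\bar K\log(dMT)\big).$$
Up to the additive term, the loss is thus at most $(1+\varepsilon)\eta^*$, and no policy can guarantee less than $\eta^*$ on all subproblems.

For i.i.d. requests, take $\varepsilon=1/H$. The running time remains quasi-polynomial and the additive term is $O(dM\log^8(dqMT))$. Whenever $\eta^*$ dominates this term, the algorithm attains the optimal worst-case regret *including its leading constant*. It does not need to know that regret or its order of growth.

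Theorem 1 of [Mercier and Van Hentenryck, 2007], with the number of scenarios tending to infinity, bounds the EVPI of each subproblem by its GAG. So Theorem 2 also holds with $\eta^*$ replaced by the largest GAG of a subproblem. This is the sense in which their suggestion is confirmed: up to logarithmic factors and the additive term, trees of depth $\bar K$ reduce the avoidable loss from the order of the gap to the gap divided by $\bar K$. The algorithm differs from the real-time dynamic programming approach they proposed.

At the coarser scale $\sqrt T$, shallower trees are enough.

**Theorem 3** *For i.i.d. requests and $\varepsilon\in(0,1]$, take $\sigma=1/4$ and $L=\lceil24/\varepsilon\rceil$. Then $\bar K=O(\varepsilon^{-1}\log T)$, and the expected reward is at least*
$$Q-\varepsilon M\sqrt{dT}-O\big(dM\bar K\log(dMT)\big).$$

**Proof.** Let $\alpha(\zeta)$ be the average over $t$ of the law of the optimal decision at stage $t$ given $\xi_t=\zeta$. Per request, this rule has mean reward $Q/T$ and mean consumption at most $\bar b/T$. Applying it throughout is a slow policy for every offset. Its expected overflow on resource $j$ is at most the standard deviation of its consumption, hence at most $(T\,\mathbb E\,a_j(\zeta,\alpha(\zeta))^2)^{1/2}$. By the Cauchy–Schwarz inequality, these bounds sum to at most $M\sqrt{dT}$. Thus $\Gamma\le M\sqrt{dT}+1/\rho$, and Theorem 1 applies. $\square$

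## 6 Conclusion and Research Perspectives

This paper showed that a reservation system with regular demand behaves, at the scale of its largest EVPI, like a stochastic program with polylogarithmically many stages. For a given number of options per request, that number of stages does not depend on the number of resources. This gives a quasi-polynomial approximation scheme against the optimal online policy, using only a sampler.

The result has three limitations, each of which suggests a question.

First, the running time is far from practical. For fixed $d$ and independent requests, dynamic programming on discretized capacities is asymptotically faster, so the computational gain concerns many resources. Is there a scheme that is polynomial in $d$ and $T$ for each fixed $\varepsilon$?

Second, the additive term hides the regimes of constant and logarithmic regret, where the specialized results of Section 1 remain sharper. Can it be removed?

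Third, the error is measured against the largest EVPI of a subproblem. We do not know whether an algorithm of comparable running time can achieve error $\varepsilon$ times the EVPI of the given instance.

## References

[Akan and Ata, 2009] M. Akan and B. Ata. Bid-price controls for network revenue management: Martingale characterization of optimal bid prices. *Mathematics of Operations Research*, 34(4), 2009.

[Alweiss *et al.*, 2021] R. Alweiss, Y. P. Liu, and M. Sawhney. Discrepancy minimization via a self-balancing walk. In *STOC'21*, 2021.

[Arlotto and Gurvich, 2019] A. Arlotto and I. Gurvich. Uniformly bounded regret in the multisecretary problem. *Stochastic Systems*, 9(3), 2019.

[Benoist *et al.*, 2001] T. Benoist, E. Bourreau, Y. Caseau, and B. Rottembourg. Towards stochastic constraint programming: A study of online multi-choice knapsack with deadlines. In *CP'01*, 2001.

[Besbes *et al.*, 2022] O. Besbes, Y. Kanoria, and A. Kumar. Dynamic resource allocation: Algorithmic design principles and spectrum of achievable performances. arXiv:2205.09078.

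[Bray, 2019] R. L. Bray. Logarithmic regret in multisecretary and online linear programs with continuous valuations. arXiv:1912.08917.

[Cetin *et al.*, 2025] S. Cetin, Y. Chen, and D. A. Goldberg. Online stochastic packing with general correlations. Preprint, 2025.

[Chen and Wang, 2025] Y. Chen and W. Wang. Beyond non-degeneracy: Revisiting certainty equivalent heuristic for online linear programming. arXiv:2501.01716.

[Jiang *et al.*, 2025] J. Jiang, W. Ma, and J. Zhang. Degeneracy is OK: Logarithmic regret for network revenue management with indiscrete distributions. *Operations Research*, 2025.

[Kearns *et al.*, 1999] M. Kearns, Y. Mansour, and A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. In *IJCAI'99*, 1999.

[Lovász *et al.*, 1986] L. Lovász, J. Spencer, and K. Vesztergombi. Discrepancy of set-systems and matrices. *European Journal of Combinatorics*, 7(2), 1986.

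[McSherry and Talwar, 2007] F. McSherry and K. Talwar. Mechanism design via differential privacy. In *FOCS'07*, 2007.

[Mercier and Van Hentenryck, 2007] L. Mercier and P. Van Hentenryck. Performance analysis of online anticipatory algorithms for large multistage stochastic integer programs. In *IJCAI'07*, 2007.

[Mercier and Van Hentenryck, 2008] L. Mercier and P. Van Hentenryck. Amsaa: A multistep anticipatory algorithm for online stochastic combinatorial optimization. In *CPAIOR'08*, 2008.

[Nummelin, 1978] E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 43, 1978.

[Shapiro, 2006] A. Shapiro. On complexity of multistage stochastic programs. *Operations Research Letters*, 34(1), 2006.

[Talluri and van Ryzin, 1999] K. Talluri and G. van Ryzin. A randomized linear programming method for computing network bid prices. *Transportation Science*, 33(2), 1999.

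[Vera and Banerjee, 2021] A. Vera and S. Banerjee. The Bayesian prophet: A low-regret framework for online decision making. *Management Science*, 67(3), 2021.

[Wang and Wang, 2022] Y. Wang and H. Wang. Constant regret resolving heuristics for price-based revenue management. *Operations Research*, 70(6), 2022.

[Zhang, 2026] Jiawei Zhang. Online resource allocation with continuous random consumption: Regret under degeneracy. arXiv:2607.02196.

[Zhang and Jaillet, 2025] Junhui Zhang and P. Jaillet. Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. Preprint, 2025.

[Zinkevich, 2003] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML'03*, 2003.
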